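# Approximating Dependency Stochastic Boolean Satisfiability: A Complexity Trichotomy for Dependency Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

*Dependency Stochastic Boolean Satisfiability* (DSSAT) models cooperative decisions under uncertainty and partial information. Its exact decision problem is NEXPTIME-complete already with two disjoint dependency sets. We determine which dependency structures make it hard to *approximate* the satisfying probability within an inverse-polynomial additive error. The classification covers every class of prefixes closed under deleting and duplicating variables, with arbitrary Boolean circuits as matrices. It depends on two combinatorial parameters, the *height* and the *relay number*. With bounded height, approximation is in the polynomial hierarchy. With unbounded height and bounded relay number, it is PSPACE-complete. Otherwise the class contains one of three explicit families of prefixes, and distinguishing probability 1 from an exponentially small probability is NEXPTIME-complete. We apply the classification to partial circuit design and to teams with delayed information sharing. For teams with independent, action-independent observations and a goal given by a circuit, approximation is PSPACE-complete with a delay of one step and NEXPTIME-complete with a delay of two.

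## 1 Introduction

Quantified extensions of Boolean satisfiability give compact encodings of problems in planning, verification, and synthesis. In stochastic Boolean satisfiability (SSAT), decisions alternate with random events, and each decision knows all earlier events (Papadimitriou 1985). A dependency quantified Boolean formula (DQBF) instead gives each decision its own set of visible variables. Lee and Jiang (2021) combined the two in *dependency SSAT* (DSSAT). They proved it NEXPTIME-complete and used it to encode partial circuit design and decentralized partially observable Markov decision processes (Dec-POMDPs). Cheng and Jiang (2023) then built a solver that translates DSSAT into SSAT by eliminating dependencies.

DSSAT is meant for optimizing a probability, and applications usually need only a nearly optimal solution. The reductions of Lee and Jiang leave the difficulty of that task open. Their reduction from DQBF separates probability $1$ from $1-2^{-n}$. Their reduction from Dec-POMDP scales the value by an exponentially small factor, so the inapproximability of Dec-POMDP (Rabinovich, Goldman, and Rosenschein 2003) does not give an additive gap. The hardness of two-prover games does not transfer directly either. It uses correlated questions, whereas the decisions in DSSAT see fixed subsets of *independent* bits.

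Two dependency structures are well understood. Nested dependency sets give SSAT, which is PSPACE-complete to approximate (Shamir 1992); for refinements see Condon et al. (1997) and Arnon, Chiesa, and Yogev (2022). Pairwise disjoint sets give *free games*, whose approximation is in the class AM (Aaronson, Impagliazzo, and Moshkovitz 2014; Bernasconi et al. 2026). Structural results for DQBF (Scholl et al. 2019; Cheng et al. 2025) concern exact satisfiability and restrict the matrix.

We ask which dependency structures make DSSAT harder to approximate than SSAT. We answer this for all classes of prefixes closed under deletion and duplication of variables, with circuits as matrices. The obstruction is a long *relay*: a sequence of decisions, each missing a designated variable that one of its predecessors sees, while seeing the designated variables of all its predecessors. If relays have bounded length, nearly optimal Skolem functions can be described and evaluated in polynomial space, however many dependency sets there are. If they do not, approximation is NEXPTIME-complete. In particular, adding to SSAT one block of decisions that sees everything except the first random block already gives NEXPTIME-hardness.

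The algorithm starts from best responses to a random sample, as used by Goldreich, Goldwasser, and Ron (1998) and in the work on free games. It moves information from larger dependency sets to smaller ones. A step of this kind, from pairs to vertices, appears in graph property testing (Carenini and Seth 2026). The main difficulty here is to keep the samples polynomial over an unbounded number of steps. The hardness proofs adapt algebraic techniques from interactive proofs, which are credited where they are used.

The contributions are:

- the relay number, and the three families of prefixes that make it unbounded (Section 3);
- the trichotomy for approximating DSSAT on closed classes (Section 4);
- its applications to:
  - partial designs whose black boxes read primary inputs (Section 5);
  - teams that share independent observations with a delay (Section 6).

## 2 Preliminaries

We write $[s]=\{1,\dots,s\}$ and $\mathbb B=\{0,1\}$. The set of assignments to a variable set $L$ is $\mathcal A(L)$, and $\alpha_L$ is the restriction of an assignment $\alpha$ to $L$. Assignments to disjoint sets are combined by juxtaposition. Two sets are *incomparable* if neither contains the other.

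### 2.1 Dependency Stochastic Boolean Satisfiability

A DSSAT formula has the form
$$\Phi=\mathsf R^{p_1}x_1,\dots,\mathsf R^{p_n}x_n,\ \exists y_1(D_1),\dots,\exists y_m(D_m).\ \phi .$$
The *randomized* variables $X=\{x_1,\dots,x_n\}$ are independent, and $x_i$ is true with rational probability $p_i$. Each *existential* variable $y_j$ has a *dependency set* $D_j\subseteq X$, and we assume $m\ge1$. The quantifiers form the *prefix*, and the *matrix* $\phi$ is a Boolean circuit. The size of $\Phi$ is denoted by $N$.

For a set $\mathcal F$ of *Skolem functions* $f_j:\mathcal A(D_j)\to\mathbb B$, let $\Pr[\Phi|_{\mathcal F}]$ be the probability that $\phi$ holds when each $y_j$ is given by $f_j$. Put
$$\operatorname{val}(\Phi)=\max_{\mathcal F}\Pr[\Phi|_{\mathcal F}].$$
Deciding whether $\operatorname{val}(\Phi)\ge\theta$ is NEXPTIME-complete (Lee and Jiang 2021). SSAT is the case of nested dependency sets.

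A circuit can be replaced by a CNF using additional existential variables that depend on all of $X$. Such variables change neither parameter defined below. Our results therefore also hold for CNF matrices when these variables are allowed.

### 2.2 Interactive Proofs

We use three published results.

**(F1)** Every language in PSPACE has a public-coin interactive proof with perfect completeness and exponentially small soundness error (Lund et al. 1992; Shamir 1992). On a given input, such a proof system is an SSAT formula.

**(F2)** For every language $A\in\mathrm{NEXPTIME}$ there are a polynomial $d=d(|w|)$ and a polynomial-time verifier as follows. From the input $w$ and a uniform random string, it computes questions $q^1,q^2\in\mathbb B^d$. It then accepts or rejects answers $\pi^1(q^1),\pi^2(q^2)\in\mathbb B^d$. If $w\in A$, some functions $\pi^1,\pi^2$ are always accepted. Otherwise every pair is accepted with probability at most $1/2$ (Babai, Fortnow, and Lund 1991; Feige and Lovász 1992).

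**(F3)** Suppose $w\notin A$, the verifier is run $t$ times independently, and each prover receives its $t$ questions together. Then all runs accept with probability at most $2^{-\Omega(t/d)}$ (Raz 1998).

### 2.3 Probability and Polynomials

**(F4)** Given at most $2^c$ functions with values in $[0,1]$ and $s$ independent samples from one distribution, the expected maximum of (sample mean minus true mean) is at most $\sqrt{c/s}$. This is the standard maximal form of Hoeffding's inequality.

**(F5)** Suppose each of the events $B_1,\dots,B_k$ is determined by a subset of a family of independent variables, and every variable lies in at most $r\ge1$ of the subsets. Then $\Pr[\bigcap_i B_i]\le\prod_i\Pr[B_i]^{1/r}$ (Finner 1992).

Let $\mathsf M_e$ be the space of multilinear polynomials in $e$ variables over a finite field $\mathbb F$. Every function $\mathbb B^e\to\mathbb F$ extends to a member of $\mathsf M_e$. Two distinct members agree at a uniform point of $\mathbb F^e$ with probability at most $e/|\mathbb F|$.

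**Lemma 1.** *A family of events, each of probability at least $\eta>0$, whose pairwise intersections have probability at most $\eta^2/2$, has at most $2/\eta$ members.*

*Proof.* Take $M$ such events and let $Y$ count those that occur. Then $\mathbb EY\ge M\eta$, and
$$(\mathbb EY)^2\le\mathbb E[Y^2]\le\mathbb EY+M^2\eta^2/2\le\mathbb EY+(\mathbb EY)^2/2 .$$
Hence $M\eta\le\mathbb EY\le2$. ∎

## 3 Approximate DSSAT Formulation

A class $\mathcal C$ of prefixes is *closed* if it is preserved by deleting and by duplicating variables. We disregard variable names and probabilities when speaking of classes. A duplicate of an existential variable has the same dependency set, and a duplicate of a randomized variable belongs to the same dependency sets. Thus a closed class specifies who may see what, but does not limit the lengths of observations or decisions.

An instance of **Gap-DSSAT($\mathcal C$)** consists of a formula $\Phi$ with prefix in $\mathcal C$, a rational $\theta$, and an integer $1/\varepsilon$ in unary. The task is to distinguish $\operatorname{val}(\Phi)\ge\theta$ from $\operatorname{val}(\Phi)\le\theta-\varepsilon$. Complexity classes are understood as classes of promise problems.

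Let $\mathcal L$ be the family of all intersections of dependency sets, including $X$ as the empty intersection. Consider a sequence $(a_1,E_1),\dots,(a_r,E_r)$ with $a_j\in X$ and $E_j\in\mathcal L$, and the conditions

- **(R1)** $a_1,\dots,a_{j-1}\in E_j$ and $a_j\notin E_j$, for every $j$;
- **(R2)** $a_j\in E_1\cup\dots\cup E_{j-1}$, for every $j\ge2$.

The sequence is a *staircase* if it satisfies (R1), and a *relay* if it satisfies both. The *height* $h$ is the maximum length of a staircase, and the *relay number* $\kappa\le h$ is the maximum length of a relay. Staircases are the semi-ladders of Fabiański et al. (2019).

Each $E_j$ can be enlarged to a dependency set that still misses $a_j$, and this preserves both conditions. So the parameters are the same if only dependency sets are allowed. A chain $L_0\subsetneq\dots\subsetneq L_r$ in $\mathcal L$ gives a staircase with $a_j\in L_j\setminus L_{j-1}$ and $E_j=L_{j-1}$. Hence chains have at most $h+1$ members.

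**Example 1.** A relay of length two exists exactly when two dependency sets are incomparable. Thus $\kappa\le1$ characterizes SSAT.

Suppose next that the dependency sets are *laminar*, meaning that any two are nested or disjoint. In a relay of three dependency sets, $E_3$ meets both $E_1$ and $E_2$ and is contained in neither. It therefore contains both, and no $a_3$ exists. So $\kappa\le2$, although the height may be arbitrary.

For a graph $H$ on $[r]$, let $\Pi(H)$ be the prefix on $x_1,\dots,x_r,y_1,\dots,y_r$ with
$$D_j=\{x_i:i<j\}\cup\{x_i:i>j\text{ and }ij\text{ is an edge of }H\}.$$
The edgeless graph gives the SSAT prefix $\exists y_1\mathsf Rx_1\exists y_2\mathsf Rx_2\cdots$. Three other choices are important.

| Prefix | Edges | Dependencies |
|---|---|---|
| $\mathrm{Star}_r$ | $\{1,j\}$ for $j\ge2$ | $y_1$ sees all but $x_1$; for $j\ge2$, $y_j$ sees $x_1,\dots,x_{j-1}$ |
| $\mathrm{Path}_r$ | $\{j,j+1\}$ | $y_j$ sees $x_1,\dots,x_{j-1}$ and, if $j<r$, also $x_{j+1}$ |
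| $\mathrm{Clique}_r$ | all pairs | $y_j$ sees all but $x_j$ |

**Lemma 2.** *A closed class has unbounded relay number if and only if it contains all stars, all paths, or all cliques. If it has bounded relay number and unbounded height, it contains all SSAT prefixes.*

*Proof.* In each of the three families, $(x_1,D_1),\dots,(x_r,D_r)$ is a relay.

Conversely, take a staircase of dependency sets. By (R1), its variables are distinct and so are its sets. Deleting everything else leaves $\Pi(H)$, where $i<j$ are adjacent when $a_j\in E_i$. Further deletions give $\Pi(H')$ for every induced subgraph $H'$ with the inherited order.

For a relay, every vertex $j\ge2$ has a smaller neighbor, so every vertex is reached from $1$ by an increasing path. Let the length exceed $4^{k^2}$. If some vertex has at least $4^k$ larger neighbors, Ramsey's theorem gives $k$ of them that form a clique or an independent set. This yields $\mathrm{Clique}_k$ or $\mathrm{Star}_k$. Otherwise, increasing paths with fewer than $k$ vertices reach at most $4^{k^2}$ vertices from $1$. Some shortest increasing path then has at least $k$ vertices. It has no chord and yields $\mathrm{Path}_k$. One of the three outcomes occurs for infinitely many $k$, and hence, by deletion, for all $k$.

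For the last statement, apply Ramsey's theorem to the graphs of long staircases. Their cliques have bounded size, so they have arbitrarily large independent sets. ∎

## 4 Approximate DSSAT Complexity

**Theorem 1.** *Let $\mathcal C$ be a closed class of prefixes, and allow arbitrary circuits as matrices.*

1. *If $\mathcal C$ has bounded height, Gap-DSSAT($\mathcal C$) is in the polynomial hierarchy.*
2. *If $\mathcal C$ has unbounded height and bounded relay number, Gap-DSSAT($\mathcal C$) is PSPACE-complete.*
3. *If $\mathcal C$ has unbounded relay number, Gap-DSSAT($\mathcal C$) is NEXPTIME-complete. For some $\gamma>0$, it is NEXPTIME-hard even to distinguish $\operatorname{val}(\Phi)=1$ from $\operatorname{val}(\Phi)\le2^{-N^\gamma}$.*

We prove membership in Section 4.1 and hardness in Section 4.2, and combine them in Section 4.3.

### 4.1 Bounded Relay Number

**Theorem 2.** *Let $k\ge1$ and let $\Phi$ have relay number at most $k$. In deterministic space $(N/\varepsilon)^{(k+1)^{O(k)}}$, one can compute a description of Skolem functions $\mathcal F$ with*
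$$\Pr[\Phi|_{\mathcal F}]\ge\operatorname{val}(\Phi)-\varepsilon .$$
*The same bound holds for the length of the description and for the space needed to evaluate the functions and $\Pr[\Phi|_{\mathcal F}]$.*

The decisions with dependency set $L$ will be a best response to a sample of the variables outside $L$. To compute it, they need to know how the other decisions respond to that sample. For a decision with dependency set $K$, this information is a function of $K\cap L$. We supply it through new variables, called copies, with dependency set $K\cap L$. The copies are in turn chosen by best response. More copies appear to require larger samples, which create still more copies. We show that the relay number stops this growth.

#### Ranks

Call $(x,L)$ a *blind pair* if $L\in\mathcal L$ and $x\in X\setminus L$. For blind pairs, write $(x,L)\succ(x',L')$ if $L\cup\{x\}\subseteq L'$ and there is a *witness* $K\in\mathcal L$ with
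$$L\subseteq K,\qquad x\notin K,\qquad x'\in K .$$

**Lemma 3.** *Suppose $\kappa\le k$.*

(a) *Every member of $\mathcal L$ is an intersection of at most $k$ dependency sets. Hence $\ell:=|\mathcal L|\le(m+1)^k$.*

(b) *Let $D$ and $X=L_0\supseteq L_1\supseteq\dots\supseteq L_e$ belong to $\mathcal L$, with $L_i$ incomparable with $D\cap L_{i-1}$ for every $i\in[e]$. Then $e<k$.*

(c) *Every sequence $(a_1,L_1)\succ\dots\succ(a_r,L_r)$ has $r\le k$.*

*Proof.* (a) Take an irredundant intersection $E_1\cap\dots\cap E_r$ of dependency sets. For each $j$, some $a_j$ lies in all of these sets except $E_j$. The pairs $(a_j,E_j)$ form a relay.

(b) Assume $e\ge1$. Incomparability gives $a\in L_e\setminus D$ and $b_i\in(D\cap L_{i-1})\setminus L_i$. Then $(a,D),(b_e,L_e),\dots,(b_1,L_1)$ is a relay of length $e+1$.

(c) Let $K_i$ witness the $i$-th relation, and put $K_r=L_r$. Then $a_1,\dots,a_{i-1}\in L_i\subseteq K_i$ and $a_i\notin K_i$. Also $a_{i+1}\in K_i$ for $i<r$. So the pairs $(a_i,K_i)$ form a relay. ∎

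Let $\operatorname{rank}(x,L)\in[k]$ be the maximum length of a $\succ$-sequence starting at $(x,L)$. The sets
$$W_{L,r}=\{x\in X\setminus L:\operatorname{rank}(x,L)=r\},\qquad r\in[k],$$
partition $X\setminus L$, with empty parts allowed.

#### Samples and registers

Put $Q_0=1$ and, for $r\in[k]$,
$$s_r=(k\ell/\varepsilon)^2\,mk\,(\ell Q_{r-1})^k,\qquad Q_r=s_1\cdots s_r. \tag{1}$$
Since $Q_r\le Q_{r-1}^{k+1}(N/\varepsilon)^{O(k^2)}$, we have $Q_k\le(N/\varepsilon)^{(k+1)^{O(k)}}$.

For each $L$ and $r$, draw a list of $s_r$ assignments to $W_{L,r}$ from their true distribution. All draws are independent, and $Z$ denotes the collection of all lists. For $t\in[s_1]\times\dots\times[s_k]$, let $z^L_t\in\mathcal A(X\setminus L)$ combine entry $t_r$ of the $r$-th list of $L$, for all $r$.

A *register* $v$ is a Boolean variable with a *location* $\operatorname{loc}(v)\in\mathcal L$ and an *owner* $\operatorname{own}(v)$. Its value will be a function of the variables in its location. Registers are generated as follows.

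- Each $y_j$ is an *original* register with location $D_j$. Its owner is the set of all variables of $\Phi$, which properly contains $X$.
- Let $v$ be a register, and let $L\in\mathcal L$ be incomparable with $\operatorname{loc}(v)$ and satisfy $L\subsetneq\operatorname{own}(v)$. Let $r$ be the largest $\operatorname{rank}(x,L)$ with $x\in\operatorname{loc}(v)\setminus L$. For each $t\in[s_1]\times\dots\times[s_r]$ there is a *copy* $v[L,t]$, with location $\operatorname{loc}(v)\cap L$ and owner $L$.

For a full index $t$, the notation $v[L,t]$ uses its first $r$ coordinates. These determine $z^L_t$ on $\operatorname{loc}(v)\setminus L$.

Every register satisfies $\operatorname{loc}(v)\subsetneq\operatorname{own}(v)$ and has the form
$$v=y_j[L_1,t^1]\cdots[L_e,t^e],\qquad L_1\supsetneq\dots\supsetneq L_e. \tag{2}$$
After $i\ge1$ copying steps its location is $D_j\cap L_i$. Lemma 3(b) gives $e<k$, so there are at most $mk(\ell Q_k)^k$ registers. The set of registers does not depend on $Z$.

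#### Local rules

For $L\in\mathcal L$ define
$$\begin{aligned}
U(L)&=\{v:\operatorname{loc}(v)=L\},\\
I(L)&=\{v:\operatorname{loc}(v)\subsetneq L\subseteq\operatorname{own}(v)\},\\
B(L)&=\{v:L\not\subseteq\operatorname{loc}(v),\ L\subsetneq\operatorname{own}(v)\}.
\end{aligned}$$
We define a *rule* $\psi_L$ that computes the registers $U(L)$ from $\alpha_L$ and the registers $I(L)$. The definition proceeds from larger sets to smaller ones.

Suppose the rules of all $K\supsetneq L$ are defined. Given $\alpha\in\mathcal A(X)$, $u\in\mathcal A(U(L))$, and $b\in\mathcal A(B(L))$, run these rules in order of increasing $|K|$. This is possible because a register in $I(K)$ either belongs to $B(L)$ or has $L\subseteq\operatorname{loc}(v)\subsetneq K$. Every original register now has a value. Let $P_L(\alpha,u,b)$ be the resulting value of $\phi$.

The rule $\psi_L$ outputs the lexicographically first $u$ that maximizes
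$$\operatorname*{avg}_t\ P_L(\alpha_Lz^L_t,\ u,\ b_t). \tag{3}$$
Here, for $v\in B(L)$, the bit $b_t(v)$ is the value of $v$ if $\operatorname{loc}(v)\subsetneq L$, and otherwise the value of $v[L,t]$. In both cases the register read belongs to $I(L)$. Note that $\psi_L$ depends only on the lists of sets containing $L$.

Running all rules from smaller sets to larger ones makes every register a function of the variables in its location. The original registers thus define Skolem functions $\mathcal F_Z$ for $\Phi$.

#### Analysis

The set $U(L)$ may be far larger than the lists, so a union bound over all $u$ in (3) is too weak. The next lemma avoids it.

**Lemma 4.** *Fix $L$, the rules of all $K\supsetneq L$, an assignment $\alpha_L$, and a function $b_v:\mathcal A(\operatorname{loc}(v))\to\mathbb B$ for every $v\in B(L)$. For $z\in\mathcal A(X\setminus L)$ put*
$$G(u,z)=P_L(\alpha_Lz,\ u,\ b(\alpha_Lz)),$$
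*where $b(\cdot)$ lists the values of the functions $b_v$. Then, in expectation over the lists of $L$,*
$$\mathbb E\,\max_u\Big(\operatorname*{avg}_tG(u,z^L_t)-\mathbb E_zG(u,z)\Big)\le\varepsilon/\ell .$$

*Proof.* Let $\mu_r$ be the product distribution in which $W_{L,1},\dots,W_{L,r}$ are drawn uniformly from their lists and the other parts have their true distribution. Then $\mu_0$ is the distribution of $z$, and $\mu_k$ is that of $z^L_t$. By telescoping, it suffices to prove
$$\mathbb E\max_u\big(\mathbb E_{\mu_r}G(u,\cdot)-\mathbb E_{\mu_{r-1}}G(u,\cdot)\big)\le\varepsilon/(k\ell). \tag{4}$$

Put $W=W_{L,r}$, which we may assume nonempty, and write $z=w\zeta$ with $\zeta\in\mathcal A(W)$. The distribution of $w$ is the same under $\mu_r$ and $\mu_{r-1}$, and it is independent of the $r$-th list. Moving the maximum inside the average over $w$, we may fix $w$. We now count the distinct functions $\zeta\mapsto G(u,w\zeta)$ as $u$ varies. Let
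$$C=\{v:\ L\subseteq\operatorname{loc}(v),\ \operatorname{loc}(v)\cap W=\emptyset,\ \operatorname{own}(v)\cap W\ne\emptyset\}.$$

First, if $K\supseteq L$ is disjoint from $W$, the values of $U(K)$ do not depend on $\zeta$. This follows by induction on $|K|$, since $\psi_K$ reads only $\alpha_K$ and registers located inside $K$. So each $u$ determines one assignment to $C$.

Second, this assignment determines the function $G(u,w\,\cdot)$. Suppose $u$ and $u'$ give the same assignment to $C$, and fix $\zeta$. We show by induction on $|K|$ that they give the same values to $U(K)$ whenever $K\supseteq L$ meets $W$. The owner of a register in $I(K)$ contains $K$, and so meets $W$. Such a register is therefore of one of three kinds:

- it is in $B(L)$, and does not depend on $u$;
- it is in $C$;
- its location contains $L$ and meets $W$, and the induction hypothesis applies.

Thus $\psi_K$ receives the same inputs under $u$ and $u'$. Every original register is also of one of these kinds, so $G(u,w\zeta)=G(u',w\zeta)$. There are consequently at most $2^{|C|}$ distinct functions.

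Third, we bound $|C|$. Write $v\in C$ as in (2), with $e\ge1$, and choose $x\in L_e\cap W$. The location $D_j\cap L_e$ contains $L$ and misses $W$. Hence $L\subseteq D_j$, $x\notin D_j$, and $L\cup\{x\}\subseteq L_i$ for all $i$. For every $x'\in D_j\setminus L_i$, the set $D_j$ therefore witnesses
$$(x,L)\succ(x',L_i),$$
and $\operatorname{rank}(x',L_i)\le r-1$. So, given $j$ and $L_1,\dots,L_e$, each index $t^i$ has at most $Q_{r-1}$ possible values. Counting the original registers as well,
$$|C|\le m\sum_{e<k}(\ell Q_{r-1})^e\le mk(\ell Q_{r-1})^k .$$
By (F4) and (1), the left side of (4) is at most $\sqrt{|C|/s_r}\le\varepsilon/(k\ell)$. ∎

**Lemma 5.** $\mathbb E_Z\Pr[\Phi|_{\mathcal F_Z}]\ge\operatorname{val}(\Phi)-\varepsilon$.

*Proof.* Process the sets of $\mathcal L$ in order of nonincreasing size. We maintain a function $\sigma_v:\mathcal A(\operatorname{loc}(v))\to\mathbb B$ for every original register and every copy whose owner has been processed. The invariant is that these functions obey the rules of all processed sets and depend only on the lists of those sets. Initially they are optimal Skolem functions for $\Phi$.

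To process $L$, first define the copies owned by $L$ by
$$\sigma_{v[L,t]}(\alpha)=\sigma_v(\alpha_Lz^L_t). \tag{5}$$
The function $\sigma_v$ is available because $\operatorname{own}(v)\supsetneq L$. The right side depends on $\alpha$ only through $\operatorname{loc}(v)\cap L$, as required. Next, redefine $U(L)$ by $\psi_L$, and recompute $U(K)$ for all $K\supsetneq L$ by their rules, in order of increasing size.

The rules of all sets containing $L$ now hold. A processed set $K\not\supseteq L$ reads and writes only registers located inside $K$, and none of these has changed. So the invariant is maintained.

The functions of $B(L)$ have not changed either. They and the rules above $L$ are independent of the lists of $L$. Condition on the lists of the earlier sets, fix $\alpha_L$, and define $G$ as in Lemma 4.

Let $u_0$ and $u_1$ be the old and new values of $U(L)$. The satisfying probabilities given $\alpha_L$, before and after the step, are $\mathbb E_zG(u_0,z)$ and $\mathbb E_zG(u_1,z)$. By (5), the objective (3) equals $\operatorname{avg}_tG(u,z^L_t)$, so $u_1$ maximizes this average. Taking expectations over the lists of $L$,
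$$\mathbb E\,\mathbb E_zG(u_1,z)\ \ge\ \mathbb E\operatorname*{avg}_tG(u_1,z^L_t)-\frac\varepsilon\ell\ \ge\ \mathbb E\operatorname*{avg}_tG(u_0,z^L_t)-\frac\varepsilon\ell\ =\ \mathbb E_zG(u_0,z)-\frac\varepsilon\ell .$$
The first inequality is Lemma 4. The equality holds because $u_0$ is independent of these lists and each $z^L_t$ has the true distribution.

Each of the $\ell$ steps thus loses at most $\varepsilon/\ell$ in expectation. At the end all rules hold, so the original registers compute $\mathcal F_Z$. ∎

*Proof of Theorem 2.* The family $\mathcal L$, the ranks, the registers, and $Z$ can all be written down within the stated bound. To evaluate $\psi_L$, enumerate $u$ and $t$ in (3) and call the rules of larger sets recursively. The recursion has depth at most $n+1$, and each call stores a bounded number of assignments and counters. Hence $\mathcal F_Z$ can be evaluated within the bound. So can $\Pr[\Phi|_{\mathcal F_Z}]$, by summing over $\alpha$. Enumerate all $Z$ and output the best one. Lemma 5 gives its quality. ∎

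### 4.2 Unbounded Relay Number

**Theorem 3.** *Fix $A\in\mathrm{NEXPTIME}$ and one of the families Star, Path, and Clique. Given $w$ and an integer $\lambda$ in unary, one can construct in polynomial time a formula $\Phi$ such that*
$$w\in A\ \Rightarrow\ \operatorname{val}(\Phi)=1,\qquad w\notin A\ \Rightarrow\ \operatorname{val}(\Phi)\le2^{-\lambda}.$$
*Its prefix arises from a member of the family by duplication and deletion, and all its probabilities are $1/2$.*

By duplication, each $x_j$ and $y_j$ may stand for a block of polynomially many bits. Take the verifier of (F2), with $d\ge3$. We use a field $\mathbb F$ of size $2^s$, for a polynomial $s\ge d$ chosen below. Answers are regarded as field elements, and the verifier rejects elements that encode no answer.

In every construction, $x_1$ contains the random strings for $t$ independent runs of the verifier. It thus determines $2t$ questions. When $w\in A$, let $f^1,f^2\in\mathsf M_d$ extend functions $\pi^1,\pi^2$ that are always accepted.

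#### Stars

We use a protocol in the style of the sum-check protocol (Lund et al. 1992). It verifies any entry of a table against one random value of the table's multilinear extension. This idea appears in Raz (2009) and in Cormode, Thaler, and Yi (2011). Here that value is untrusted as well.

*Proof of Theorem 3 for stars.* Use $\mathrm{Star}_{d+1}$, and let $x_{j+1}$ be a uniform element $\xi_j\in\mathbb F$ for $j\in[d]$. The block $y_1=(y^1_1,y^2_1)\in\mathbb F^2$ sees $\xi=(\xi_1,\dots,\xi_d)$. The block $y_{j+1}$ sees $x_1,\xi_1,\dots,\xi_{j-1}$. For each of the $2t$ questions, it contains a univariate polynomial $g_j$ of degree at most one.

For a question $q$ to prover $b$, the matrix takes $g_1(q_1)$ as the answer and checks
$$g_{j+1}(q_{j+1})=g_j(\xi_j)\quad(j<d),\qquad g_d(\xi_d)=y_1^b. \tag{6}$$
It also checks that all $t$ runs accept. If $w\in A$, every check passes with $y^b_1=f^b(\xi)$ and
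$$g_j(T)=f^b(\xi_1,\dots,\xi_{j-1},T,q_{j+1},\dots,q_d).$$

Let $w\notin A$ and fix Skolem functions. Put $\eta=2^{-\lambda-1}$ and require $|\mathbb F|\ge2d/\eta^2$. By (F3), a polynomial $t$ makes the value of the repeated game at most $\eta^3/4$. A value $r$ of $x_1$ determines all questions and answers. Let $E_r$ be the set of $\xi$ for which the matrix holds, and call $r$ *heavy* if $\Pr[E_r]\ge\eta$.

Suppose $r$ and $r'$ give prover $b$ the same tuple of questions but different tuples of answers. Choose a position where the answers differ, and let $\Delta_j$ be the difference of the two polynomials $g_j$ at that position. Then $\Delta_1\ne0$. On $E_r\cap E_{r'}$, the checks (6) give $\Delta_{j+1}(q_{j+1})=\Delta_j(\xi_j)$. They also give $\Delta_d(\xi_d)=0$, because $y_1$ does not see $x_1$. So some nonzero $\Delta_j$ vanishes at $\xi_j$. Since $\Delta_j$ is determined by $\xi_1,\dots,\xi_{j-1}$,
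$$\Pr[E_r\cap E_{r'}]\le d/|\mathbb F|\le\eta^2/2 .$$

By Lemma 1, for each prover and each tuple of questions to it, at most $2/\eta$ tuples of answers arise from heavy values $r$. Let each prover answer with a uniform member of its list. These provers win the repeated game with probability at least $\Pr[r\text{ is heavy}]\cdot\eta^2/4$. Hence $\Pr[r\text{ is heavy}]\le\eta$, and $\operatorname{val}(\Phi)\le2\eta$. ∎

#### Intersections and cliques

Blocks that are required to agree can simulate a block that sees only the intersection of their dependency sets.

**Lemma 6.** *Let $k\ge2$. Suppose $\Phi$ has at most $k$ existential blocks, and the dependency set of each is written as an intersection of $k$ subsets of $X$, with repetitions allowed. Form $\Phi'$ by replacing each block with $k$ versions that have those dependency sets, and requiring in the matrix that the versions agree. Then, for $0<\eta<1$,*
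$$\operatorname{val}(\Phi)\le\operatorname{val}(\Phi')\le k\eta^{1/k}+\eta^{-k}\operatorname{val}(\Phi).$$

*Proof.* The first inequality is immediate. Fix Skolem functions for $\Phi'$, a block of $\Phi$ with dependency set $L$, and an assignment $\alpha_L$. Let $B_{v,i}$ be the event that version $i$ outputs $v$, and put $S_v=\bigcap_iB_{v,i}$. Each variable outside $L$ is seen by at most $k-1$ versions. By (F5) and the inequality of arithmetic and geometric means,
$$\sum_v\Pr[S_v]^{(k-1)/k}\le\sum_v\prod_i\Pr[B_{v,i}]^{1/k}\le\frac1k\sum_{v,i}\Pr[B_{v,i}]=1 .$$
Call $v$ *frequent* if $\Pr[S_v]\ge\eta$. There are at most $1/\eta$ frequent values. By the display, the versions agree on an infrequent value with probability at most $\eta^{1/k}$.

For every block and every $\alpha_L$, independently choose a uniform frequent value, or any value if none is frequent. This gives random Skolem functions for $\Phi$. If an assignment satisfies $\Phi'$ using only frequent values, they reproduce those values with probability at least $\eta^k$. Hence $\operatorname{val}(\Phi)\ge\eta^k(\operatorname{val}(\Phi')-k\eta^{1/k})$. ∎

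Take $\eta=(k2^{\lambda+1})^{-k}$. Then $\operatorname{val}(\Phi')\le2^{-\lambda}$ whenever $\operatorname{val}(\Phi)\le2^{-\lambda'}$, for a suitable $\lambda'$ polynomial in $k$ and $\lambda$. We use this with $k=d+2$, which does not depend on $\lambda'$.

*Proof of Theorem 3 for cliques.* Every dependency set of $\mathrm{Star}_{d+1}$ is an intersection of dependency sets of $\mathrm{Clique}_{d+1}$. Apply Lemma 6 to the star construction with parameter $\lambda'$. ∎

#### Paths

In a path, $y_j$ acts as a table that is fixed before $x_j$ is drawn and is read once, at the position $x_{j+1}$. We use each table to check the preceding one, removing one variable of the polynomial at a time. This follows the folding method of Ben-Sasson et al. (2018) and the treatment of claims in Arnon et al. (2025).

The next lemma is a weak form of what the latter call mutual correlated agreement; see also Ben-Sasson, Kopparty, and Saraf (2018). We prove the version that we need. Given a random point $c\in\mathbb F^e$, say that a random vector $Y$ is *polynomial on* an event $S$ if $Y=P(c)$ throughout $S$, for a fixed tuple $P$ of members of $\mathsf M_e$.

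**Lemma 7.** *Let $c\in\mathbb F^e$ and $Y\in\mathbb F^R$ be random variables on a finite probability space, with $c$ uniform. Let $0<\eta\le1$ and $|\mathbb F|\ge8e/\eta^4$. All but a fraction $6R^2/(\eta^3|\mathbb F|)$ of the vectors $\rho\in\mathbb F^R$ have the following property. If $\langle\rho,Y\rangle$ is polynomial on an event $S$ with $\Pr[S]\ge2\eta$, then $Y$ is polynomial on an event $S'\subseteq S$ with $\Pr[S']\ge\eta$.*

*Proof.* First consider a pair $V=(V_0,V_1)$ of scalar random variables. Call $r\in\mathbb F$ *bad* if there are $p_r\in\mathsf M_e$ and an event $S_r$ of probability at least $\eta$ such that:

- $V_0+rV_1=p_r(c)$ on $S_r$;
- $V$ is polynomial on no subevent of $S_r$ of probability at least $\Pr[S_r]-\eta/R$.

Fix $p_r$ and $S_r$ for each bad $r$. Let $\mathcal P$ consist of the pairs $P\in\mathsf M_e^2$ with $\Pr[V=P(c)]\ge\eta^2/2$. For distinct pairs these events intersect with probability at most $e/|\mathbb F|\le\eta^4/8$. Lemma 1 gives $|\mathcal P|\le4/\eta^2$.

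Say that $P\in\mathcal P$ *explains* $r$ if $p_r=P_0+rP_1$. If distinct bad $r,r'$ have $\Pr[S_r\cap S_{r'}]\ge\eta^2/2$, solving the two linear equations gives a member of $\mathcal P$ that explains both. By Lemma 1, at most $2/\eta$ bad values are unexplained.

If $P$ explains a bad $r$, the event $S_r\cap\{V\ne P(c)\}$ has probability greater than $\eta/R$. On this event, the nonzero vector $V-P(c)$ is orthogonal to $(1,r)$. These events are therefore disjoint for distinct $r$, and $P$ explains at most $R/\eta$ bad values. In total, at most $2/\eta+4R/\eta^3\le6R/\eta^3$ values are bad.

Now draw $\rho_1,\dots,\rho_R$ in order. Except with the stated probability, no $\rho_i$ is bad for the pair $(\sum_{l<i}\rho_lY_l,\ Y_i)$. Starting from $S$, use this for $i=R,R-1,\dots,1$. Each step removes probability at most $\eta/R$ and makes both members of the pair polynomial. The remaining event is $S'$. ∎

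*Proof of Theorem 3 for paths.* Use $\mathrm{Path}_{d+1}$ together with an additional block $y_0$ that sees only $x_1$. Since $D_2\cap D_3=\{x_1\}$, Lemma 6 removes this block afterwards. The block $y_0$ contains answers to all $2t$ questions.

**Construction.** For a tuple $f\in\mathsf M_e^T$ with $e\ge1$, write $f(z_1,z')=f'(z')+z_1f''(z')$ and put $\hat f=(f',f'')$. The map $f\mapsto\hat f$ is a bijection onto $\mathsf M_{e-1}^{2T}$. A *claim* $(\beta,p,v)\in\mathbb F^T\times\mathbb F^e\times\mathbb F$ asserts that $\langle\beta,f(p)\rangle=v$. Unit vectors are denoted by $\mathbf e_i$.

The matrix computes lists $\Gamma_1,\dots,\Gamma_{d+1}$, where $\Gamma_j$ consists of claims about a tuple in $\mathsf M_{d+1-j}^{T_j}$. Some claims are marked *fresh*. We start with $T_1=2$. For each question $q$ to prover $b$, with answer $a$ in $y_0$, the list $\Gamma_1$ contains $(\mathbf e_b,q,a)$. None of these claims is fresh.

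For $j\in[d]$, the list $\Gamma_{j+1}$ is built in three steps. All random vectors below are uniform and independent.

1. *Translate.* The block $x_j$ contains a vector $\rho_j\in\mathbb F^{2T_j}$. Let $M_j$ have one row $(\beta,p_1\beta)$ for each claim $(\beta,p,v)$ of $\Gamma_j$, and a last row $\rho_j$. Put $T_{j+1}=|\Gamma_j|+1$. The *translation* of the $i$-th claim is $(\mathbf e_i,p',v)$, where $p=(p_1,p')$. A tuple $f$ satisfies a claim exactly when $M_j\hat f$ satisfies its translation.
2. *Merge.* Translations of non-fresh claims enter $\Gamma_{j+1}$ unchanged. The translations of the fresh claims share one point. They enter as a single linear combination, with random coefficients contained in $x_{j+1}$. None of the resulting claims is fresh.
3. *Read.* The block $x_{j+1}$ contains a point $c_j\in\mathbb F^{d-j}$, and the block $y_j$ is a vector in $\mathbb F^{2T_j}$. Add $T_{j+1}$ fresh claims, stating that the value of the tuple at $c_j$ is $M_jy_j$.

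Finally, $y_{d+1}$ is a vector in $\mathbb F^{T_{d+1}}=\mathsf M_0^{T_{d+1}}$. The matrix holds if all $t$ runs accept the answers in $y_0$ and $y_{d+1}$ satisfies $\Gamma_{d+1}$.

The list $\Gamma_j$ has at most $2t+j$ non-fresh claims. Hence $|\Gamma_{j+1}|\le|\Gamma_j|+2t+j+2$, and $R:=2\max_jT_j=O(d(t+d))$. Let $\delta$ be the largest power of two with $(5d+2)\delta\le2^{-\lambda}$, and choose
$$\eta_j=\delta^{\,d+1-j},\qquad2^{-t}=\delta\eta_1,\qquad|\mathbb F|\ge(8d+6R^2)/\eta_1^4 .$$
Both $t$ and $\log|\mathbb F|$ can be polynomial, so the construction takes polynomial time.

**Completeness.** Let $w\in A$. Put $f_1=(f^1,f^2)$ and $f_{j+1}=M_j\hat f_j$. Since $M_j$ is determined by $x_1,\dots,x_j$, the tuple $f_j$ is determined by $x_1,\dots,x_{j-1}$. So the choices $y_j=\hat f_j(c_j)$ and $y_{d+1}=f_{d+1}$ respect the dependency sets. With the correct answers in $y_0$, each $f_j$ satisfies $\Gamma_j$, and the matrix always holds.

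**Soundness.** Let $w\notin A$ and fix Skolem functions. Given $x_1,\dots,x_{j-1}$, define for $j\le d$
$$\Lambda_j=\Big\{f\in\mathsf M_{d+1-j}^{T_j}:\ \Pr_{x_{j+1}}\big[y_j=\hat f(c_j)\big]\ge\eta_j\Big\},$$
and put $\Lambda_{d+1}=\{y_{d+1}\}$. These lists are well defined because $y_j$ does not see $x_j$. By Lemma 1, $|\Lambda_j|\le2/\eta_j$.

Let $A_j$ be the event that some member of $\Lambda_j$ satisfies $\Gamma_j$. It is determined by $x_1,\dots,x_j$. The matrix holds only if all runs accept and $A_{d+1}$ occurs.

The list $\Lambda_1$ is independent of $x_1$. Each of its members defines a pair of provers for a single run, and this pair passes $t$ independent runs with probability at most $2^{-t}$. Therefore
$$\Pr[\text{all runs accept and }A_1]\le(2/\eta_1)2^{-t}=2\delta. \tag{7}$$

We claim that, for $j\in[d]$,
$$\Pr[\neg A_j\wedge A_{j+1}]\le5\delta. \tag{8}$$
Fix $x_1,\dots,x_{j-1}$. Apply Lemma 7 on the probability space of $x_{j+1}$, with $Y=y_j$, $c=c_j$, and $\eta=\eta_j$. The vector $\rho_j$ is exceptional with probability at most $\delta$. Fix $x_j$ such that $\rho_j$ is not exceptional and $A_j$ fails. This also fixes $M_j$ and $\Lambda_{j+1}$.

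For $g\in\Lambda_{j+1}$, let $S$ be the event $g(c_j)=M_jy_j$, which says that $g$ satisfies the fresh claims. If $\Pr[S]<2\eta_j$, then $g$ satisfies $\Gamma_{j+1}$ with probability less than $2\eta_j$.

Otherwise, the last row of $M_j$ shows that $\langle\rho_j,y_j\rangle$ is polynomial on $S$. By Lemma 7, $y_j=\hat f(c_j)$ for some tuple $f$ on a subevent of $S$ of probability at least $\eta_j$. Thus $f\in\Lambda_j$. On that subevent $g(c_j)=M_j\hat f(c_j)$, and $\eta_j>d/|\mathbb F|$ forces $g=M_j\hat f$. Since $A_j$ fails, $f$ violates a claim of $\Gamma_j$, so $g$ violates its translation. After the merge, $g$ satisfies $\Gamma_{j+1}$ with probability at most $1/|\mathbb F|\le2\eta_j$.

A union bound over $\Lambda_{j+1}$ gives $(2/\eta_{j+1})\cdot2\eta_j=4\delta$, which proves (8). Together, (7) and (8) give $\operatorname{val}(\Phi)\le(5d+2)\delta\le2^{-\lambda}$. ∎

### 4.3 The Trichotomy

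*Proof of Theorem 1.* For part 3, membership follows from the NEXPTIME bound for exact DSSAT. Hardness follows from Lemma 2 and Theorem 3, with an NEXPTIME-complete language $A$ and $\lambda=|w|$.

For part 2, membership follows from Theorem 2 with accuracy $\varepsilon/2$. Hardness follows from Lemma 2 and (F1).

For part 1, let $h\ge1$ bound the height. Use the construction of Section 4.1 with $k=h$ and accuracy $\varepsilon/2$. Suppose that, given $\Phi$ and $Z$, the rules strictly above $L$ are computable in polynomial time with a $\Sigma^p_i$ oracle. Then so is the objective (3), and binary search computes $\psi_L$ with a $\Sigma^p_{i+1}$ oracle. Chains in $\mathcal L$ have at most $h+1$ members, so a $\Sigma^p_{h+1}$ oracle suffices to evaluate $\mathcal F_Z$.

Now draw $Z$ and $\alpha$ and evaluate the matrix. By Lemma 5, it holds with probability between $\operatorname{val}(\Phi)-\varepsilon/2$ and $\operatorname{val}(\Phi)$. Sampling the rational probabilities adds only an exponentially small error. Repetition therefore solves the problem in bounded-error polynomial time with a $\Sigma^p_{h+1}$ oracle. By the relativized theorem of Lautemann (1983), the problem is in $\Sigma^p_{h+3}$. ∎

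The theorem also determines when an SSAT solver suffices for approximation.

**Corollary 1.** *Let $\mathcal C$ be closed. If it has bounded relay number, then from $\Phi$ with prefix in $\mathcal C$ one can compute, in time polynomial in $N/\varepsilon$, an SSAT formula $\Psi$ with $|\operatorname{val}(\Psi)-\operatorname{val}(\Phi)|\le\varepsilon$. Otherwise no such translation exists, even for $\varepsilon=1/3$, unless $\mathrm{PSPACE}=\mathrm{NEXPTIME}$.*

*Proof.* Let $v$ be the probability computed by Theorem 2 with accuracy $\varepsilon/3$. Let $K$ be the least power of two with $K\ge3/\varepsilon$. The formula $\Psi$ draws a uniform $i\in[K]$ and runs the proof system of (F1), with error at most $\varepsilon/3$, for the PSPACE statement $v\ge i/K$. Its value lies between $\lfloor Kv\rfloor/K$ and $\lfloor Kv\rfloor/K+\varepsilon/3$. The converse follows from part 3 of Theorem 1, since SSAT is in PSPACE. ∎

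## 5 Application: Approximating Partial Designs

A partial design is a combinational circuit in which some components, the *black boxes*, remain to be implemented. Each box may have many inputs and outputs. The primary inputs are independent random bits, and gates may fail independently. The *agreement probability* is the largest probability, over all implementations, that the outputs match a specification circuit (Lee and Jiang 2021).

**Corollary 2.** *Suppose every black box reads only primary inputs. Approximating the agreement probability within an inverse-polynomial additive error is:*

1. *in the polynomial hierarchy, if the number of boxes is bounded or any two boxes share a bounded number of inputs;*
2. *in PSPACE, if the input sets of the boxes are laminar.*

*Proof.* Take the primary inputs and failure signals as randomized variables, and the box outputs as existential variables. The matrix compares the design with the specification.

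The dependency sets in a staircase of length $r$ are distinct, and the last two share at least $r-2$ variables. So either assumption of part 1 bounds the height. Part 2 follows from Example 1 and Theorem 2. ∎

Exact optimization is NEXPTIME-hard already for two boxes with disjoint sets of primary inputs. Let the boxes read uniform strings $q^1$ and $q^2$, and let the remaining inputs form a random string for the verifier of (F2). Require acceptance whenever that string generates the questions $q^1,q^2$. The requirement can be met with probability $1$ exactly when $w\in A$.

The restriction to primary inputs matters. If two boxes may read internal signals, the circuit can compute the questions and pass them to the boxes. Approximation is then NEXPTIME-hard by (F2). Lee and Jiang express internal signals by extending DSSAT with universal quantifiers. That extension leaves the exact complexity unchanged, but with two dependency sets it raises the complexity of approximation from the polynomial hierarchy to NEXPTIME.

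## 6 Application: Teams with Delayed Sharing

Consider agents that act over a finite horizon. At each step, every agent privately observes a fresh block of independent random bits and then chooses a bit string as its action. Observations are not affected by actions. The team succeeds if a given circuit accepts the complete record of observations and actions.

Under *sharing with delay $\tau$*, an agent at time $t$ knows its own observations up to time $t$ and those of the others up to time $t-\tau$. Sharing actions with the same delay adds nothing, since they can be recomputed. The optimal success probability is the value of a DSSAT formula.

**Corollary 3.** *In this model, with two or more agents and the horizon part of the input, approximating the optimal success probability within an inverse-polynomial additive error is PSPACE-complete if $\tau=1$ or if nothing is shared. For every fixed $\tau\ge2$ it is NEXPTIME-complete, even with two agents and additive error $1/3$.*

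*Proof.* A single agent already expresses SSAT, which gives PSPACE-hardness. For membership, consider a relay of three dependency sets. Its sets $E_1$ and $E_2$ are incomparable, with $a_1\in E_2\setminus E_1$ and $a_2\in E_1\setminus E_2$.

Without sharing, $a_1$ and $a_2$ belong to different agents, and no $E_3$ contains both. With $\tau=1$, the sets $E_1,E_2$ belong to different agents at the same time, and $a_1,a_2$ are observations made at that time. A set containing both belongs to a later time. It then contains $E_1\cup E_2$, leaving no choice for $a_3$. In both cases $\kappa\le2$, and Theorem 2 applies.

For $\tau\ge2$, number two agents $0$ and $1$, and put $t_j=1+j(\tau-1)$. For $j\ge0$, let $x_{j+1}$ be the observation of agent $j\bmod2$ at time $t_j$. For $j\ge1$, let $y_j$ be its action at that time.

Then $y_j$ sees $x_{j+1}$ and no later block. It does not see $x_j$, which the other agent observed only $\tau-1$ steps earlier. It sees $x_1,\dots,x_{j-1}$, which are at least $2(\tau-1)\ge\tau$ steps old. These are the dependencies of a path. Let the circuit ignore all other observations and actions. The ignored observations do not change the value, since they can be fixed by averaging. Theorem 3 gives hardness, and membership is inherited from DSSAT. ∎

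Delays of one and of two steps are known to differ in the structure of their optimal controllers (Varaiya and Walrand 1978). Corollary 3 places a complexity boundary at the same point. It concerns goals given by circuits, and makes no claim about Dec-POMDPs given by explicit transition tables.

## 7 Conclusions and Future Work

We classified the additive approximation of DSSAT for all closed classes of prefixes with circuit matrices. Stars, paths, and cliques are the minimal families with unbounded relay number, and each makes approximation NEXPTIME-complete. Every closed class that omits a member of each family admits nearly optimal Skolem functions computable in polynomial space, and a polynomial-time approximate translation to SSAT.

Two questions remain. For bounded height, we do not know whether the upper bound can always be lowered to AM, as it can for free games. Also, the exponent $(k+1)^{O(k)}$ of Theorem 2 is too large for direct implementation. A better bound, or an adaptive choice of samples, could make the local rules of Section 4.1 useful in an approximate DSSAT solver.

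## References

Aaronson, S.; Impagliazzo, R.; and Moshkovitz, D. 2014. AM with multiple Merlins. In *CCC*. arXiv:1401.6848.

Arnon, G.; Chiesa, A.; Fenzi, G.; and Yogev, E. 2025. WHIR: Reed–Solomon proximity testing with super-fast verification. In *EUROCRYPT*.

Arnon, G.; Chiesa, A.; and Yogev, E. 2022. Hardness of approximation for stochastic problems via interactive oracle proofs. In *CCC*.

Babai, L.; Fortnow, L.; and Lund, C. 1991. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity* 1.

Ben-Sasson, E.; Bentov, I.; Horesh, Y.; and Riabzev, M. 2018. Fast Reed–Solomon interactive oracle proofs of proximity. In *ICALP*.

Ben-Sasson, E.; Kopparty, S.; and Saraf, S. 2018. Worst-case to average case reductions for the distance to a code. In *CCC*.

Bernasconi, M.; Castiglioni, M.; Celli, A.; Farina, G.; and Malavolta, G. 2026. A subsampling theorem for constraint satisfaction problems with large arity. arXiv:2608.00203.

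Carenini, G.; and Seth, C. 2026. Testing implies distance estimation with polynomial loss. arXiv:2611.04276.

Cheng, C.; Fung, L.-H.; Jiang, J.-H. R.; Slivovsky, F.; and Tan, T. 2025. Fine-grained complexity analysis of dependency quantified Boolean formulas. In *SAT*.

Cheng, C.; and Jiang, J.-H. R. 2023. Lifting (D)QBF preprocessing and solving techniques to (D)SSAT. In *AAAI*.

Condon, A.; Feigenbaum, J.; Lund, C.; and Shor, P. 1997. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing* 26.

Cormode, G.; Thaler, J.; and Yi, K. 2011. Verifying computations with streaming interactive proofs. *Proceedings of the VLDB Endowment* 5.

Fabiański, G.; Pilipczuk, M.; Siebertz, S.; and Toruńczyk, S. 2019. Progressive algorithms for domination and independence. In *STACS*.

Feige, U.; and Lovász, L. 1992. Two-prover one-round proof systems: Their power and their problems. In *STOC*.

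Finner, H. 1992. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20.

Goldreich, O.; Goldwasser, S.; and Ron, D. 1998. Property testing and its connection to learning and approximation. *Journal of the ACM* 45.

Lautemann, C. 1983. BPP and the polynomial hierarchy. *Information Processing Letters* 17.

Lee, N.-Z.; and Jiang, J.-H. R. 2021. Dependency stochastic Boolean satisfiability: A logical formalism for NEXPTIME decision problems with uncertainty. In *AAAI*. arXiv:1911.04112.

Lund, C.; Fortnow, L.; Karloff, H.; and Nisan, N. 1992. Algebraic methods for interactive proof systems. *Journal of the ACM* 39.

Papadimitriou, C. H. 1985. Games against nature. *Journal of Computer and System Sciences* 31.

Rabinovich, Z.; Goldman, C. V.; and Rosenschein, J. S. 2003. The complexity of multiagent systems: The price of silence. In *AAMAS*.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27.

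Raz, R. 2009. Quantum information and the PCP theorem. *Algorithmica* 55.

Scholl, C.; Jiang, J.-H. R.; Wimmer, R.; and Ge-Ernst, A. 2019. A PSPACE subclass of dependency quantified Boolean formulas and its effective solving. In *AAAI*.

Shamir, A. 1992. IP = PSPACE. *Journal of the ACM* 39.

Varaiya, P.; and Walrand, J. 1978. On delayed sharing patterns. *IEEE Transactions on Automatic Control* 23.
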